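# Unknown Nonlinear Dynamics and Tracking Regret in Online Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an efficient online forecaster that competes with every bounded nonexpansive dynamical system, linear or not, seen through an unknown linear map. Earlier guarantees need the dynamics to be known, to be linear, to come from a small family, or to have a well-conditioned linear approximation. Covering the whole class gives regret $T^{1-\Theta(1/d)}$ in state dimension $d$. We show that this curse of dimensionality is avoidable. For arbitrary convex Lipschitz losses, and every state sequence whose total deviation from some nonexpansive map is $V$, our regret is
$$\tilde O\Big(\min\big\{\sqrt{dT(1+V)},\ T^{2/3}(1+V)^{1/3}\big\}\Big).$$
For fixed $d$, the first rate is optimal up to logarithms even when the dynamics are known. The second holds in infinite dimension, where we prove a matching lower bound. On noiseless trajectories the total squared prediction error is $O(d\log^3T)$. The forecaster knows neither $d$ nor $V$, and its running time does not depend on them.

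## 1 Introduction

Many data streams come from systems that never amplify a perturbation but need not forget it. Examples include oscillators with monotone friction, proximal iterations for convex problems, and autonomous recurrent networks with orthogonal weights and 1-Lipschitz activations. In each case the state evolves under a *nonexpansive* map:
$$\|\Phi(\theta)-\Phi(\theta')\|\le\|\theta-\theta'\|.$$
Usually $\Phi$ is unknown and only part of the state is visible. Filtering and system identification work well on such data when (a) the model is known up to a few parameters and (b) the noise follows a statistical law.

Online learning dispenses with the second requirement, but the first has been harder to remove. Strong regret bounds exist for a known map, for a small family of maps, and for unknown linear maps. The class of all nonexpansive maps has metric entropy exponential in the dimension, and their trajectories need not mix or converge. This leaves a basic question: is nonexpansiveness alone enough for efficient prediction without an exponential dependence on the dimension?

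This paper shows that it is, and determines the optimal rates in fixed and in unrestricted dimension. Our algorithm, the *Whitening Forecaster*, estimates neither the map nor the state. It bets against regularities in its own sequence of gradients. Either the bets win enough to cancel the regret, or the gradients have a flat spectrum and small autocorrelations. We prove that a sequence with these two properties is nearly uncorrelated with every nonexpansive trajectory.

The same forecaster handles nonlinear observations. Observation maps in a Gaussian kernel space keep the dimension-free rate. General Lipschitz observation maps have minimax regret $T^{1-\Theta(1/d)}$, and the lower bound holds even for a known rotation. The curse of dimensionality therefore comes from the observation map and not from the dynamics.

## 2 Problem formulation

A Forecaster and an Environment play $T$ rounds over a closed convex set $\mathcal Y\subseteq\mathbb R^m$. In round $t$ the Forecaster predicts $\hat y_t\in\mathcal Y$. The Environment picks a convex 1-Lipschitz loss $\ell_t$ and reveals a subgradient $\nabla_t$ at $\hat y_t$, with $\|\nabla_t\|\le1$. We take $T\ge4$ to be a known power of two; padding and doubling remove this assumption at logarithmic cost.

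**Definition 1 (Comparator and regret).** A *comparator* consists of

- a subset $\Theta$ of the unit ball of a real Hilbert space $H$;
- a nonexpansive map $\Phi:\Theta\to\Theta$;
- states $\theta_1,\dots,\theta_T\in\Theta$;
- a bounded linear map $C:H\to\mathbb R^m$ with $C\theta_t\in\mathcal Y$ for all $t$.

Its *dimension* is $d=\dim H\le\infty$, and its *gain* is the Frobenius norm $\gamma=\|C\|_F$. Its *deviation* and the *regret* against it are
$$V=\sum_{t=1}^{T-1}\|\theta_{t+1}-\Phi(\theta_t)\|,\qquad R_T=\sum_{t=1}^T\ell_t(\hat y_t)-\sum_{t=1}^T\ell_t(C\theta_t).$$

The whole comparator is chosen in hindsight, and the losses need not be related to it. Other radii are handled by rescaling $C$.

Throughout, $\lesssim$ hides absolute constants, $[T]=\{1,\dots,T\}$, and
$$L=\ln\big(T(1+\gamma)\big),\qquad Q=\sum_{t=1}^T\|\nabla_t\|^2\le T.$$
We use the Kirszbraun–Valentine theorem (Valentine, 1945): a nonexpansive map from a subset of a Hilbert space into that space has a nonexpansive extension to the whole space. Composing with a projection makes the extension take values in the unit ball.

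## 3 Known, parametric, and unknown dynamics

When $\Phi$ and $C$ are identities, $V$ is the path length and $R_T$ is the dynamic regret of Zinkevich (2003). Hall and Willett (2013) allow any known nonexpansive model and obtain $O(\sqrt T(1+V))$. Zhang, Lu and Zhou (2018) improve this to $O(\sqrt{T(1+V)})$ and prove a matching lower bound for the identity model.

A finite or parametric family of models can be handled by running one learner per candidate (Hall and Willett, 2013, 2015). An $\varepsilon$-net of all nonexpansive maps has logarithmic size $\varepsilon^{-\Theta(d)}$ and adds $\varepsilon T$ to the deviation. This approach therefore gives regret $T^{1-\Theta(1/d)}$, in superpolynomial time.

Efficient methods exist for unknown *linear* systems with hidden state. They include spectral filtering (Hazan, Singh and Zhang, 2017; Hazan et al., 2018) and online least squares (Ghai et al., 2020). Marsden and Hazan (2026) obtain dimension-free polylogarithmic regret on data from linear systems whose spectrum avoids a wedge. These works allow control inputs, which we do not, but their analyses depend on linearity.

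The closest work is that of Dogariu, Brahmbhatt and Hazan (2025). They predict the output of an unknown bounded system with 1-Lipschitz dynamics and observations, by comparing it with a high-dimensional linear system. Their rate is governed by a control-theoretic condition number of that approximation. We know of no general bound on this number that is polynomial in $d$. Our guarantees involve no such quantity and hold for adversarial losses. For nonlinear observations, their bound can be better than ours when the condition number is small.

## 4 Online convex optimization by betting

We first assemble some standard tools. A *test* is a rule $z$ that produces a vector $z_t\in\mathbb R^m$ with $\|z_t\|\le1$ before each round $t$. Fix a set $\mathcal Z$ of at most $T^3$ tests.

Open one account for each test $z$ and each stake $\eta\in\{\pm2^{-j}:1\le j\le\log_2T\}$. There are $N\le T^4$ accounts, each starting with wealth $w_0(z,\eta)=1/N$. In round $t$, set
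$$u_t=-\sum_{z,\eta}\eta\,w_{t-1}(z,\eta)\,z_t,\qquad \hat y_t=\Pi_{\mathcal Y}(u_t).\tag{1}$$
Let $\nu_t$ be the unit vector in the direction $u_t-\hat y_t$, or zero if $u_t=\hat y_t$. After seeing $\nabla_t$, set
$$g_t=\nabla_t+\max\{0,-\langle\nabla_t,\nu_t\rangle\}\,\nu_t,\qquad w_t(z,\eta)=w_{t-1}(z,\eta)\big(1+\eta\langle g_t,z_t\rangle\big).\tag{2}$$
The correction removes at most one orthogonal component of $\nabla_t$, so $\|g_t\|\le\|\nabla_t\|$. We put $g_t=0$ for $t\le0$.

The wealth update is that of Cesa-Bianchi, Mansour and Stoltz (2007), used as in coin betting (Orabona and Pál, 2016). The treatment of the constraint follows Cutkosky and Orabona (2018) and Cutkosky (2020). Forecasting so as to pass statistical tests goes back to Vovk, Takemura and Shafer (2005). Zhang, Cutkosky and Paschalidis (2023) use dictionaries of temporal features for dynamic regret.

**Lemma 2.** For every comparator,
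$$R_T\le1+\Big|\sum_t\langle g_t,C\theta_t\rangle\Big|.\tag{3}$$
Moreover, either $R_T\le1$, or every $z\in\mathcal Z$ satisfies
$$\Big|\sum_t\langle g_t,z_t\rangle\Big|\lesssim\Big(L\sum_t\langle g_t,z_t\rangle^2\Big)^{1/2}+L.\tag{4}$$

All lemmas are proved in Section 9.

## 5 Unknown dynamical models in online prediction

By Lemma 2, we need a small set of tests for which (4) controls the right side of (3) for all comparators at once. For $n=1,2,4,\dots,T$, let $\mathcal D_n$ be the partition of $[T]$ into consecutive intervals of length $n$. Call these intervals *dyadic*. The Whitening Forecaster is (1)–(2) with the following two kinds of tests.

**Echo tests.** For each lag $1\le k<T$ and each dyadic interval $I$, take
$$z_t=\mathbf 1[t\in I]\,g_{t-k}.$$

**Spectral tests.** Let $\Omega=\{2\pi j/(4T):0\le j<4T\}$ and $p=\log_2(4T)$. For $X:\Omega\to\mathbb C^m$, write $\|X\|_p=(\operatorname{avg}_\omega\|X(\omega)\|^p)^{1/p}$. There is one test for each length $n$. Define
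$$X_{I,t}(\omega)=\sum_{s\in I,\ s\le t}e^{i\omega s}g_s,\qquad U_t=\Big(\sum_{I\in\mathcal D_n}\|X_{I,t}\|_p^2+p+p\sum_{s\le t}\|g_s\|^2\Big)^{1/2}.$$
In round $t$, let $X=X_{I,t-1}$ for the interval $I\in\mathcal D_n$ that contains $t$, and take
$$z_t=\frac{a_t}{U_{t-1}},\qquad a_t=\|X\|_p^{2-p}\operatorname{avg}_\omega\Big[\|X(\omega)\|^{p-2}\operatorname{Re}\big(e^{-i\omega t}X(\omega)\big)\Big],$$
with $a_t=0$ if $X=0$. This is a normalized $p$-norm learner (Gentile, 2003) over sinusoids. Hölder's inequality gives $\|a_t\|\le\|X\|_p$, so $\|z_t\|\le1$.

There are at most $2T^2$ tests, and $O(T\log T)$ of them are nonzero in any round. A round takes one projection and $O(mT\log^2T)$ real operations.

**Theorem 3.** For every loss sequence and every comparator, the Whitening Forecaster satisfies
$$R_T\lesssim1+\gamma\,L^{1/3}\,T^{2/3}(1+V)^{1/3}.\tag{5}$$
If the comparator has finite dimension $d$, it also satisfies
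$$R_T\lesssim1+\gamma\,L^{3/2}\sqrt{d\,(1+V)(Q+L)}.\tag{6}$$

In the fully observed case $C=I_d$, bound (6) is $\tilde O(d\sqrt{T(1+V)})$. Competing with all nonexpansive maps thus costs only a factor $\tilde O(d)$ more than competing with one known map.

The proof uses three lemmas. For an interval $I\subseteq[T]$, let
$$M_I=\max_{\omega\in\Omega}\Big\|\sum_{t\in I}e^{i\omega t}g_t\Big\|.$$
The first lemma records what it means to pass the tests.

**Lemma 4.** Suppose (4) holds for all echo and spectral tests. Then for all lags $k\ge1$, intervals $I\subseteq[T]$ and dyadic lengths $n$,
$$\Big|\sum_{t\in I}\langle g_t,g_{t-k}\rangle\Big|\lesssim\sqrt{L|I|},\qquad\Big(\sum_{J\in\mathcal D_n}M_J^2\Big)^{1/2}\lesssim\sqrt{LQ}+L.$$

The other two are deterministic facts about nonexpansive trajectories. They hold for every comparator and all vectors $g_1,\dots,g_T$ of norm at most one. The norm on $\mathbb R^m\otimes H$ is the Frobenius norm.

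**Lemma 5.** Let $K\ge1$. Suppose that $M_{[T]}\le\sqrt{KT}$, and that $|\sum_{t\in I}\langle g_t,g_{t-k}\rangle|\le\sqrt{K|I|}$ for all $k\ge1$ and all intervals $I\subseteq[T]$. Then
$$\Big\|\sum_tg_t\otimes\theta_t\Big\|\lesssim K^{1/3}\,T^{2/3}(1+V)^{1/3}.$$

**Lemma 6.** Suppose $d<\infty$ and $\sum_{I\in\mathcal D_n}M_I^2\le M^2$ for every $n$. Then
$$\Big|\sum_t\langle g_t,C\theta_t\rangle\Big|\lesssim\gamma M\sqrt{d(1+V)}\,\log T.$$

**Proof of Theorem 3.** By Lemma 2 we may assume (4), so Lemma 4 applies. Together with $Q\le T$ and $M_{[T]}\le T$, it gives the hypotheses of Lemma 5 with $K\lesssim L$. Since
$$\Big|\sum_t\langle g_t,C\theta_t\rangle\Big|\le\gamma\Big\|\sum_tg_t\otimes\theta_t\Big\|,$$
inequality (3) yields (5). Lemma 4 also gives the hypothesis of Lemma 6 with $M\lesssim\sqrt{L(Q+L)}$, and then (3) yields (6). ∎

The dependence on $Q$ gives a much faster rate when the comparator fits the data well.

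**Corollary 7.** Let $\mathcal Y$ be the unit ball and $\ell_t(y)=\frac14\|y-x_t\|^2$ with $x_t\in\mathcal Y$. For a comparator with total loss $\mathcal L^*$, put $\Lambda=(1+\gamma^2d(1+V))L^3$. Then
$$R_T\lesssim\Lambda+\sqrt{\Lambda\mathcal L^*}.$$
In particular, if $\theta_{t+1}=\Phi(\theta_t)$ and $x_t=C\theta_t$ with $\gamma\le1$, then $\sum_t\|\hat y_t-x_t\|^2\lesssim d\log^3T$.

**Proof.** Here $\|\nabla_t\|^2=\ell_t(\hat y_t)$, so $Q=\mathcal L^*+R_T$. Substitute this in (6) and solve the quadratic inequality for $R_T$. ∎

## 6 Prediction with nonlinear observations

We now replace $C\theta_t$ by $h(\theta_t)$ for an unknown function $h$, leaving the algorithm unchanged. In this section $\mathcal Y=[-1,1]$, the function $h$ maps the unit ball of $H$ into $\mathcal Y$, and $\theta_{t+1}=\Phi(\theta_t)$ exactly. Let $\mathcal G_\sigma$ be the reproducing kernel Hilbert space of $\exp(-\|\theta-\theta'\|^2/(2\sigma^2))$.

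**Corollary 8.**

1. If $\|h\|_{\mathcal G_\sigma}\le\gamma$ for some $\sigma>0$, then (5) holds with $V=0$.
2. If in addition $d<\infty$, then (6) holds with $V=1$ and with $d$ replaced by $1+(J+1)^d$, where $J=\lceil2\sigma^{-2}+2\log_2T\rceil$.
3. If $d<\infty$ and $h$ is any 1-Lipschitz function, then $R_T\lesssim T^{1-2/(3d+6)}(\log T)^{1/3}$.

**Proof.** (1) The feature map $\psi$ of the kernel takes values in the unit sphere, and $\|\psi(\theta)-\psi(\theta')\|$ is a strictly increasing function of $\|\theta-\theta'\|$. Hence $\Psi=\psi\circ\Phi\circ\psi^{-1}$ is nonexpansive on $\psi(\Theta)$. The observation $h(\theta_t)=\langle h,\psi(\theta_t)\rangle$ is linear in the lifted state, so Theorem 3 applies.

(2) Use the representation
$$\psi(\theta)=e^{-\|\theta\|^2/(2\sigma^2)}\Big(\frac{\theta^{\otimes j}}{\sigma^j\sqrt{j!}}\Big)_{j\ge0}.$$
The squared norm of the part with $j>J$ is the tail of a Poisson variable of mean at most $\sigma^{-2}$. It is therefore at most $e^{1/\sigma^2}2^{-J}\le T^{-2}$.

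Let $P$ project onto the span of $h$ and the symmetric tensors of degree at most $J$. Its rank is at most $1+(J+1)^d$. Extend $\Psi$ to a nonexpansive self-map of the unit ball. The states $P\psi(\theta_t)$ give the same observations. Their deviation from the nonexpansive map $P\Psi$ is at most $\sum_t\|\psi(\theta_t)-P\psi(\theta_t)\|\le1$.

(3) Extend $h$ to a 1-Lipschitz function $\mathbb R^d\to[-1,1]$ that vanishes outside the ball of radius 2. That ball has volume at most $(8\pi e/d)^{d/2}$. Let $\varphi$ be the density of $N(0,\varepsilon^2I/d)$, so that $|h*\varphi-h|\le\varepsilon$.

The map $\theta\mapsto\varphi(\theta-\cdot)/\|\varphi\|_2$ is a Gaussian feature map into $L^2$. Part 1 therefore applies to $h*\varphi$, with gain
$$\|h\|_2\|\varphi\|_2\le(8\pi e/d)^{d/4}(4\pi\varepsilon^2/d)^{-d/4}\le(3/\varepsilon)^{d/2}.$$
Returning from $h*\varphi$ to $h$ adds at most $\varepsilon T$ to the regret. Take $\varepsilon=3T^{-2/(3d+6)}$. ∎

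## 7 Lower bounds

For $1+V\le T$, regret $\Omega(\sqrt{T(1+V)})$ is unavoidable already when $\Phi$ is known to be the identity (Zhang, Lu and Zhou, 2018). So (6) is optimal up to logarithms for fixed $d$. We now show that (5) is optimal up to logarithms when $d$ is unrestricted. We need a well-separated orbit of a rotation.

**Lemma 9.** For every $q\ge1$, some rotation of $\mathbb R^{2q}$ has an orbit of unit vectors $e_1,\dots,e_T$ with $\|e_s-e_t\|\ge\frac12T^{-1/q}$ for all $s\ne t$.

**Theorem 10.** Let $\mathcal Y=[-1,1]$ and let $T$ be sufficiently large. Let $d\ge4\log_2T$ and $0\le V\le T-1$. For every randomized forecaster there are losses and a comparator, of gain 1, dimension at most $d$ and deviation at most $V$, such that
$$\mathbb E R_T\gtrsim(\log T)^{-1/4}\min\Big\{d^{1/4}\sqrt{T(1+V)},\ T^{2/3}(1+V)^{1/3}\Big\}.$$
This holds for absolute losses on which the comparator has zero loss. It also holds for squared losses.

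**Proof.** The state will store a tapered window of a random sequence. The taper makes distances change so slowly that a slight overall shrinkage restores nonexpansiveness. Put
$$B=\Big\lfloor\min\Big\{\frac d4,\Big(\frac T{1+V}\Big)^{2/3}\Big\}\Big\rfloor,\qquad\tau=\frac{4\sqrt{\ln T}}{B^{3/2}},\qquad\alpha^2=\frac{1+V}{16\,\tau T}\le1.$$

*The window.* Let $(\epsilon_t)_{t\in\mathbb Z}$ be independent uniform signs. Let $\chi_j=\max\{0,B-|j|\}/B^2$, and define the unit vectors $b_t=(\sqrt{\chi_j}\,\epsilon_{t+j})_{|j|<B}$. For $s<t$,
$$\langle b_{s+1},b_{t+1}\rangle-\langle b_s,b_t\rangle=\sum_j(\chi_{j-1}-\chi_j)\,\epsilon_{s+j}\epsilon_{t+j}.$$
The products are independent uniform signs, because each involves a new sign $\epsilon_{t+j}$. There are $2B$ nonzero coefficients, each of size $B^{-2}$. By Hoeffding's inequality, the sum is below $-\tau$ with probability at most $e^{-\tau^2B^3/4}=T^{-4}$. Call the signs *good* if this happens for no pair in $[T]$. They are good with probability at least $1-T^{-2}$.

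*The dynamics.* Take $e_t$ from Lemma 9 with $q=\log_2T$, and set $\xi_t=(\alpha b_t,e_t)/\sqrt2$. These vectors have a common norm of at most 1 and lie in dimension $2B-1+2q\le d$. For $s\ne t$ and $\lambda,\lambda'\ge0$, the separation $\|e_s-e_t\|\ge\frac14$ gives
$$\|\lambda\xi_s-\lambda'\xi_t\|^2\ge\lambda\lambda'/32.$$
For good signs, advancing both indices by one raises the left side by at most $\lambda\lambda'\alpha^2\tau$. Hence
$$\|\lambda\xi_{s+1}-\lambda'\xi_{t+1}\|\le(1+16\alpha^2\tau)\|\lambda\xi_s-\lambda'\xi_t\|=\Big(1+\frac{1+V}T\Big)\|\lambda\xi_s-\lambda'\xi_t\|.$$

Let $\theta_t=(1+1/T)^{-t}\xi_t$ and $\kappa=1+V/T$. The last display implies $\|\theta_{s+1}-\theta_{t+1}\|\le\kappa\|\theta_s-\theta_t\|$. Thus $\Phi(\theta_t)=\theta_{t+1}/\kappa$, for $t<T$, extends to a nonexpansive self-map of the unit ball. The deviation is at most $T(1-1/\kappa)\le V$.

*The losses.* Let $C$ read the central coordinate of the window. Then $C\theta_t=\beta_t\epsilon_t$ for deterministic numbers $\beta_t\in[\alpha/(e\sqrt{2B}),1]$, and
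$$\sum_t\beta_t\gtrsim(\log T)^{-1/4}B^{1/4}\sqrt{T(1+V)}.$$
Use either $\ell_t(y)=|y-\beta_t\epsilon_t|$ or $\ell_t(y)=\frac14(y-\epsilon_t)^2$. The sign $\epsilon_t$ is independent of $\hat y_t$, so in both cases the expected regret against $(\beta_t\epsilon_t)$ is at least $\frac14\sum_t\beta_t$.

The regret never exceeds $2T$, so signs that are not good contribute at most $2/T$ to this expectation. Some good sign sequence therefore attains the stated bound. ∎

The states in this proof form an exact orbit of a $(1+V/T)$-Lipschitz map. Allowing any fixed Lipschitz constant above one thus makes the dimension-free regret linear in $T$, up to logarithms.

Lemma 9 also shows that the form of Corollary 8(3) is necessary. Let $d\ge2$ and $q=\lfloor d/2\rfloor$. Every assignment of the values $\pm\frac14T^{-1/q}$ to $e_1,\dots,e_T$ extends to a 1-Lipschitz function $h$. A random assignment forces expected total absolute error at least $\frac14T^{1-1/q}$ on noiseless data from a known rotation.

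## 8 Conclusion and future directions

Unknown nonexpansive dynamics can be tracked efficiently through linear observations. Up to logarithms, the minimax regret is $\sqrt{T(1+V)}$ in every fixed dimension and $T^{2/3}(1+V)^{1/3}$ in unrestricted dimension. One algorithm attains both rates.

Our bounds leave the dependence on intermediate dimensions between $d^{1/4}$ and $d^{1/2}$. They also leave open the constant in the exponent for Lipschitz observations. Reducing the time per round to polylogarithmic in $T$, and identifying which controlled nonlinear systems admit similar guarantees, are further questions.

## 9 Proofs

### 9.1 Proof of Lemma 2

By construction $\langle g_t,\nu_t\rangle\ge0$. By the projection property, $\langle\nu_t,\hat y_t-y\rangle\ge0$ for all $y\in\mathcal Y$. Therefore
$$\ell_t(\hat y_t)-\ell_t(y)\le\langle\nabla_t,\hat y_t-y\rangle\le\langle g_t,\hat y_t-y\rangle\le\langle g_t,u_t-y\rangle.$$
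All accounts stay positive, and by (1)–(2) their final total is $W=1-\sum_t\langle g_t,u_t\rangle$. Summing over $t$ with $y=C\theta_t$ gives
$$R_T\le1-W-\sum_t\langle g_t,C\theta_t\rangle.$$
This proves (3). It also shows that $R_T\le1$ if $W\ge\gamma T$.

Suppose instead that $W<\gamma T$. Fix a test, and write $c_t=\langle g_t,z_t\rangle$ and $S=\sum_tc_t^2\le T$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, every stake satisfies
$$\eta\sum_tc_t-\eta^2S\le\ln(NW)\le5L.$$
Choose $\eta$ with the sign of $\sum_tc_t$ and with $|\eta|$ within a factor two of $\min\{\frac12,\sqrt{L/S}\}$. This gives (4). ∎

### 9.2 Proof of Lemma 4

For dyadic $I$, the echo test and the trivial bound give
$$\Big|\sum_{t\in I}\langle g_t,g_{t-k}\rangle\Big|\lesssim\min\big\{|I|,\ \sqrt{L|I|}+L\big\}\lesssim\sqrt{L|I|}.$$
Any interval is a disjoint union of dyadic intervals, with at most two of each length. Summing the geometric series proves the first claim.

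For the second, let $f(s)=\operatorname{avg}_\omega\|X(\omega)+sY(\omega)\|^p$. Differentiation and Hölder's inequality give $f''\le p(p-1)f^{1-2/p}\|Y\|_p^2$. Since $2/p\le1$, it follows that
$$(f^{2/p})''\le2(p-1)\|Y\|_p^2.$$
If the line passes through zero, $f^{2/p}$ is a quadratic with the same bound.

Apply this with $X=X_{I,t-1}$ and $Y(\omega)=e^{i\omega t}g_t$. Then $\|Y\|_p=\|g_t\|$, and the derivative of $f^{2/p}$ at zero is $2\langle a_t,g_t\rangle$. Hence
$$U_t^2\le U_{t-1}^2+2\langle a_t,g_t\rangle+2p\|g_t\|^2.$$
Let $Q_t=\sum_{s\le t}\|g_s\|^2$, so that $U_{t-1}^2\ge pQ_t$. Concavity of the square root gives
$$U_t\le U_{t-1}+\langle z_t,g_t\rangle+\sqrt p\,\|g_t\|^2/\sqrt{Q_t},$$
where the last term is zero if $Q_t=0$. Summing and using (4),
$$U_T\le\sqrt p+\sum_t\langle z_t,g_t\rangle+2\sqrt{pQ}\lesssim\sqrt{LQ}+L.$$
Finally, $M_I\le(4T)^{1/p}\|X_{I,T}\|_p=2\|X_{I,T}\|_p$, so $\sum_{I\in\mathcal D_n}M_I^2\le4U_T^2$. ∎

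### 9.3 Three facts used in Lemmas 5 and 6

Extend the states by $\theta_{t+1}=\Phi(\theta_t)$ for $t\ge T$ and by $\theta_t=0$ for $t\le0$. Write $D_k(t)=\|\theta_t-\theta_{t-k}\|^2$.

**Distances at a fixed lag have bounded variation.** For every $k\ge1$,
$$\sum_{t>k}|D_k(t+1)-D_k(t)|\le16(1+V).\tag{7}$$
To see this, let $v_t=\|\theta_{t+1}-\Phi(\theta_t)\|$. For $t>k$, nonexpansiveness gives
$$\sqrt{D_k(t+1)}\le\sqrt{D_k(t)}+v_t+v_{t-k}.$$
The sequence $\sqrt{D_k}$ lies in $[0,2]$. Its increases total at most $2V$, so its decreases total at most $2+2V$. Squaring is 4-Lipschitz on $[0,2]$, which gives (7).

Hall and Willett (2013) use this accounting for the distance between a learner and a comparator. Here it is applied to the comparator and its own delayed copy, so $\Phi$ never has to be evaluated. For exact orbits, monotonicity of $D_k$ is a standard tool of nonlinear ergodic theory (Baillon, 1975; Djafari Rouhani, 1990).

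**Distances determine centered sums.** If $\lambda_t$ are finitely many scalars or vectors with $\sum_t\lambda_t=0$, then expanding the squares gives
$$\Big\|\sum_t\lambda_t\otimes\theta_{t+u}\Big\|^2=-\sum_{s<t}\langle\lambda_s,\lambda_t\rangle\,D_{t-s}(t+u).\tag{8}$$

**A flat spectrum bounds correlations.** If a Hilbert-valued sequence $(f_t)$ vanishes outside $2T$ consecutive integers, then for every interval $I\subseteq[T]$,
$$\sum_{u\in\mathbb Z}\Big\|\sum_{t\in I}g_t\otimes f_{t+u}\Big\|^2\le M_I^2\sum_t\|f_t\|^2.\tag{9}$$
As a function of $u$, the inner sum is supported on fewer than $4T$ consecutive integers. Its Fourier transform is $(\sum_{t\in I}e^{i\omega t}g_t)\otimes(\sum_se^{-i\omega s}f_s)$. Parseval's identity on $\Omega$ gives (9).

### 9.4 Proof of Lemma 5

The claim is trivial if $K(1+V)\ge T$, so assume the contrary. As in van der Corput's method, we compare the sum with its shifts. The spectrum forces some shift to be small, and the autocorrelations force nearby shifts to be similar.

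*Centering.* Let $\bar g=\frac1T\sum_tg_t$ and $\tilde g_t=g_t-\bar g$ for $t\in[T]$. Since $0\in\Omega$, we have $\|\bar g\|\le\min\{1,\sqrt{K/T}\}$. Replacing $g$ by $\tilde g$ changes $\sum_tg_t\otimes\theta_t$ by at most $\sqrt{KT}\le K^{1/3}T^{2/3}$ in norm.

The Fourier sums of $\tilde g$ over $[T]$ have norm at most $2\sqrt{KT}$. For intervals $I\subseteq(k,T]$,
$$\Big|\sum_{t\in I}\langle\tilde g_t,\tilde g_{t-k}\rangle\Big|\le\sqrt{K|I|}+3|I|\,\|\bar g\|\le4\sqrt{K|I|}.\tag{10}$$

*Some shift is small.* Let $G(u)=\|\sum_{t=1}^T\tilde g_t\otimes\theta_{t+u}\|^2$, and let $1\le B\le T$ be an integer. Applying (9) to $\tilde g$ and $\theta_1,\dots,\theta_{2T}$ gives $\sum_{u=0}^{B-1}G(u)\le8KT^2$. Fix $0\le u<B$ with $G(u)\le8KT^2/B$.

*Nearby shifts are similar.* By (8),
$$
\begin{aligned}
G(0)-G(u)&=\sum_{k=1}^{T-1}\sum_{t=k+1}^T\langle\tilde g_t,\tilde g_{t-k}\rangle\big(D_k(t+u)-D_k(t)\big)\\
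&=\sum_{k=1}^{T-1}\sum_{s>k}\big(D_k(s+1)-D_k(s)\big)\sum_{t\in(s-u,s]\cap(k,T]}\langle\tilde g_t,\tilde g_{t-k}\rangle.
\end{aligned}
$$
Using (10) on the innermost sum and then (7), we obtain
$$G(0)\le\frac{8KT^2}B+64\,T(1+V)\sqrt{KB}.$$
Take $B=\lceil(T\sqrt K/(1+V))^{2/3}\rceil$. The quantity being rounded lies in $[1,T]$, and both terms are $O(K^{2/3}T^{4/3}(1+V)^{2/3})$. ∎

### 9.5 Proof of Lemma 6

In dimension $d$, the states in a window satisfy many affine relations. By (7) and (8), these relations survive approximately when the window moves. We turn them into a filter at each time scale and then chain the filters. Taking a row of a projection matrix as a filter is a device from the estimation of exact linear recurrences (Harchaoui et al., 2018).

Write $y_t=C\theta_t$ and $(\phi*y)_t=\sum_j\phi_jy_{t-j}$. For $I\in\mathcal D_n$, let $I^{(j)}$ be the set of integers within distance $jn$ of $I$.

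**Step 1: one filter per interval.** For each $I\in\mathcal D_n$ we construct a real filter $\phi_I$ supported in $(-n,n)$. With residual $r_I=y-\phi_I*y$ and $\rho_I^2=\sum_{t\in I^{(2)}}\|r_I(t)\|^2$, the filters will satisfy
$$\|\phi_I\|_2^2\le\frac{2(d+1)}n,\qquad\sum_{I\in\mathcal D_n}\rho_I^2\lesssim\gamma^2n(1+V).\tag{11}$$

Let $\Delta_{I,k}$ be the maximum minus the minimum of $D_k(t)$, over all $t$ with $t,t-k\in I^{(4)}$. Put $\Delta_I=\sum_{k=1}^{n-1}\Delta_{I,k}$.

For the first four intervals of $\mathcal D_n$, use the bound $\Delta_I\le4n$. For the others, $I^{(4)}$ contains only positive times, and each time lies in at most nine of these sets. By (7),
$$\sum_{I\in\mathcal D_n}\Delta_I\le16n+144\,n(1+V).\tag{12}$$

Fix $I$ and let $t_0=\min I$. Index $\mathbb R^n$ by $0,\dots,n-1$. Let $P$ be the orthogonal projection onto the span of the all-ones vector and the vectors $(\langle v,\theta_{t_0+i}\rangle)_i$ for $v\in H$. Its rank is at most $d+1$.

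Every $\lambda\in\ker P$ satisfies $\sum_i\lambda_i=0$ and $\sum_i\lambda_i\theta_{t_0+i}=0$. For $u\in I^{(3)}$, subtracting (8) at $t_0$ from (8) at $u$ gives
$$\Big\|\sum_i\lambda_i\theta_{u+i}\Big\|^2\le\sum_{k=1}^{n-1}\Delta_{I,k}\sum_i|\lambda_i\lambda_{i+k}|\le\Delta_I\|\lambda\|^2.$$
By duality, the projection of $(\langle v,\theta_{u+i}\rangle)_i$ onto $\ker P$ has squared norm at most $\Delta_I\|v\|^2$. Sum this over the rows $v$ of $C$ and the $7n$ values of $u$:
$$\frac1n\sum_{i=0}^{n-1}\ \sum_{u\in I^{(3)}}\Big\|y_{u+i}-\sum_jP_{ij}\,y_{u+j}\Big\|^2\le7\gamma^2\Delta_I.$$
Also, since $P$ is a projection,
$$\frac1n\sum_{i=0}^{n-1}\sum_jP_{ij}^2\le\frac{d+1}n.$$

In each of these two averages, fewer than half of the indices $i$ exceed twice the stated bound. Choose an $i$ that exceeds neither, and set $\phi_I(i-j)=P_{ij}$. The vector inside the norm above is then $r_I(u+i)$. Since $I^{(2)}-i\subseteq I^{(3)}$, we get $\rho_I^2\le14\gamma^2\Delta_I$. Together with (12), this proves (11).

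For $n=1$ the projection is the identity, so $r_I=0$.

**Step 2: chaining.** Let $I^+$ denote the dyadic parent of $I$. Since the residuals of singletons vanish, for each $t\in[T]$ we have
$$y_t=(\phi_{[T]}*y)_t+\sum_{I\ni t,\ I\ne[T]}(r_{I^+}-r_I)(t),\tag{13}$$
where the sum is over dyadic intervals. Convolutions commute, so
$$r_{I^+}-r_I=\phi_I*r_{I^+}-\phi_{I^+}*r_I.\tag{14}$$

Let $\phi$ be any of our filters and $r$ any sequence in $\mathbb R^m$. By Cauchy–Schwarz and (9),
$$\Big|\sum_{t\in I}\langle g_t,(\phi*r)_t\rangle\Big|=\Big|\sum_s\Big\langle\sum_{t\in I}\phi_{t-s}\,g_t,\ r_s\Big\rangle\Big|\le M_I\|\phi\|_2\Big(\sum_{s\in I-\operatorname{supp}\phi}\|r_s\|^2\Big)^{1/2}.\tag{15}$$

The first term of (13) therefore contributes at most
$$M\sqrt{2(d+1)/T}\cdot\gamma\sqrt{3T}\lesssim\gamma M\sqrt d$$
to $|\sum_t\langle g_t,y_t\rangle|$.

For $I\in\mathcal D_n$ with $n<T$, we have $I-\operatorname{supp}\phi_I\subseteq(I^+)^{(2)}$ and $I-\operatorname{supp}\phi_{I^+}\subseteq I^{(2)}$. By (14) and (15), the intervals of length $n$ contribute at most
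$$\sqrt{\frac{2(d+1)}n}\sum_{I\in\mathcal D_n}M_I(\rho_{I^+}+\rho_I)\lesssim\gamma M\sqrt{d(1+V)}.$$
The last step uses Cauchy–Schwarz and (11) at lengths $n$ and $2n$. Summing over the $\log_2T$ lengths completes the proof. ∎

### 9.6 Proof of Lemma 9

Identify $\mathbb R^{2q}$ with $\mathbb C^q$. Let $e_t=q^{-1/2}(e^{i\omega_jt})_{j\le q}$ for independent uniform angles $\omega_j$. For $k\ne0$, the vector $(k\omega_j)_j$ modulo $2\pi$ is uniform on $[-\pi,\pi]^q$.

On $[-\pi,\pi]$ we have $|e^{ix}-1|\ge2|x|/\pi$. So $\|e_{t+k}-e_t\|\le\delta$ places this vector in a ball of radius $\pi\delta\sqrt q/2$. The unit ball has volume at most $(2\pi e/q)^{q/2}$, so this event has probability at most $(\sqrt{2\pi e}\,\delta/4)^q<(2\delta)^q$. Take $\delta=\frac12T^{-1/q}$ and apply a union bound over $1\le k<T$. ∎
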